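# Optimal local rounding for MAP estimation via Bipartite Multi-cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bipartite Multi-cut LP approximates the MAP assignment of a binary MRF within a factor $O(\log k)$, where $k$ is the number of terminal pairs. We ask for the best way to round it. We give a rounding that uses one random hyperplane and loses a factor of at most $\frac1\pi\ln(47k)$. This is below 3 for $k\le 260$ and below 6 for $k\le 3\cdot10^6$. We then prove that the constant $1/\pi$ is optimal among all *local* roundings, which label each vertex using only its own LP values and shared randomness. Every such rounding loses at least $\frac1\pi(\ln k-\ln\ln\ln k-1)$. For large $k$, the worst-case integrality gap lies between $\frac17\ln k$ and $\frac1\pi\ln(47k)$.

## 1 Introduction

A binary pairwise Markov Random Field (MRF) on a graph $G=(\mathcal V,\mathcal E)$ gives each labeling $\mathbf x\in\{0,1\}^n$ the energy

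$$E(\mathbf x)=\sum_{i\in\mathcal V}\theta_i(x_i)+\sum_{(i,j)\in\mathcal E}\theta_{ij}(x_i,x_j)+\theta_{const}.$$

The MAP problem is to minimize $E$. A graph cut solves it when all edges are submodular [3]. For general potentials, Reddi, Sarawagi and Vishwanathan [1] reduce it to the Bipartite Multi-cut (BMC) problem of Kenkre and Vishwanathan [2]. The reduction uses one terminal pair for each variable in a cover of the non-submodular edges. They also give a fast combinatorial algorithm for the LP relaxation of BMC.

The step from the LP solution to a labeling is less well understood. The $O(\log k)$ guarantee of [2] comes from region growing, which loses $4\ln(k+1)$ even for ordinary Multi-cut [4]. The random radius and random order method of [5] adapts to BMC, and its standard analysis gives $2\sum_{i\le k}1/i\approx2\ln k$. On the 100-variable benchmarks of [1] both numbers exceed 10, and [1] rounds by local search instead. Semi-definite relaxations with triangle inequalities have asymptotically smaller ratios [2, 6], but they cannot be solved by the flow algorithm of [1]. We know of no earlier result that determines the optimal loss for a class of roundings of this LP.

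In this paper we determine it asymptotically for local roundings. The LP describes each vertex by its $2k$ distances to the terminals, and a local rounding labels the vertex from this description alone. We show that the best ratio $\alpha_k$ of a local rounding satisfies, for $k\ge16$,

$$\frac{\ln k-\ln\ln\ln k-1}{\pi}\ \le\ \alpha_k\ \le\ \frac{\ln k+\ln 47}{\pi}.$$

The upper bound holds for every $k$. It applies the hyperbolic sine to the LP values and cuts the resulting vectors with a random hyperplane, without solving a semi-definite program. It also bounds the integrality gap of the BMC LP and of every tighter relaxation, such as the LP with cycle constraints. The lower bound places no restriction on the shape of the cuts. It rests on a random closed curve whose velocity is independent of its position, and on a Khintchine-type inequality for that velocity.

## 2 Local rounding as cube bisection

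We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. We write $[z]_b$ for $z$ clipped to the interval $[-b,b]$, coordinatewise if $z$ is a vector.

### 2.1 Bipartite Multi-cut relaxation of [1]

A BMC instance is a graph $H=(\mathcal V_H,\mathcal E_H)$ with weights $w_e\ge0$ and $k$ terminal pairs $(i_0,i_1)$, $1\le i\le k$. A set $M\subseteq\mathcal V_H$ is feasible if it contains exactly one vertex of each pair. Its cost is the weight of the edges leaving it.

To obtain an instance from an MRF, [1] first makes the potentials symmetric and zero-normalized, and turns node potentials into edges to an extra variable. Each variable $j$ gets a vertex $j_0$. The extra variable and the variables in a cover of the non-submodular edges also get a negated copy $j_1$. These form the $k$ pairs, so our $k$ counts the extra variable. A submodular edge becomes $(i_0,j_0)$ and a non-submodular edge becomes $(i_0,j_1)$. Up to complementation, feasible sets correspond to labelings, and the cost is $E(\mathbf x)-\theta_{const}$. As in [1], all ratios refer to this cost.

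With $u$ ranging over the $2k$ terminals, the relaxation is

$$
\begin{aligned}
\min_{d,D\,\ge\,0}\ &\sum_{e\in\mathcal E_H}w_ed_e\\
&|D_u(v)-D_u(v')|\le d_e &&\forall e=(v,v'),\ \forall u\\
&D_u(u)=0,\quad D_{i_0}(i_1)\ge1&&\forall u,\ \forall i\\
&D_{i_0}(j_0)=D_{i_1}(j_1),\quad D_{i_0}(j_1)=D_{i_1}(j_0)&&\forall i,j.
\end{aligned}
\qquad\text{(BMC LP)}
$$

The condition $D_u(u)=0$ is implicit in [1], where $D_u(v)$ is read as the distance from $u$ to $v$.

### 2.2 Local roundings and bisections

The *profile* of a vertex $v$ is the vector $D(v)=(D_u(v))_u\in\mathbb R^{2k}$. A *local rounding* is a random set $\mathcal M\subseteq\mathbb R^{2k}$ whose distribution depends only on $k$. It outputs $M=\{v:D(v)\in\mathcal M\}$. It has *ratio* $\alpha$ if, for every instance and every feasible LP solution, $M$ is almost surely feasible and has expected cost at most $\alpha\sum_ew_ed_e$. Let $\alpha_k$ be the infimum of these ratios. All random sets and functions are assumed jointly measurable.

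This is the analogue for BMC of the cutting schemes of Karger et al. [7] for Multiway Cut. The method of [5] is local. Region growing is not, since it consults the weights.

A *bisection of density $\alpha$* is a random function $\sigma:[-1,1]^k\to\{0,1\}$ with two properties:

- **(B1)** If $\|y\|=1$, then $\sigma(y)\ne\sigma(-y)$ almost surely.
- **(B2)** For all $y,y'$, we have $\Pr[\sigma(y)\ne\sigma(y')]\le\frac\alpha2\|y-y'\|$.

**Lemma 1** *A local rounding of ratio $\alpha$ exists if and only if a bisection of density $\alpha$ exists. This remains true if the rounding need only work when $D$ consists of the shortest path distances under $d$.*

PROOF Given a bisection, put

$$y_i(v)=[D_{i_1}(v)-D_{i_0}(v)]_1,\qquad M=\{v:\sigma(y(v))=1\}.\tag{1}$$

The LP constraints give $y(j_1)=-y(j_0)$ and $y_j(j_0)=1$. So $M$ is almost surely feasible by (B1). For $e=(v,v')$ they also give $\|y(v)-y(v')\|\le2d_e$. So $e$ is cut with probability at most $\alpha d_e$.

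Conversely, let $\mathcal M$ have ratio $\alpha$. For $y$ in the cube define a profile $p(y)$ by

$$p_{i_0}(y)=\frac{1-y_i}2,\qquad p_{i_1}(y)=\frac{1+y_i}2,$$

and let $\sigma(y)=1$ if and only if $p(y)\in\mathcal M$.

Call $y,y'$ *compatible* if $\|y-y'\|+\|y+y'\|\le2$. For such a pair put $\delta=\|y-y'\|/2$. Take a cycle $v,v',\bar v,\bar v'$ with edge lengths $\delta,1-\delta,\delta,1-\delta$, and let $c$ be its path metric. Associate with its vertices the points $y,y',-y,-y'$, and write $y^a$ for the point of vertex $a$. Join each terminal $u$ to each cycle vertex $a$ by an edge of length $p_u(y^a)$.

Compatibility gives $c(a,b)\ge\|y^a-y^b\|/2$ for all cycle vertices $a,b$. With $\bar b$ the vertex opposite $b$, it follows that $c(a,b)=1-c(a,\bar b)\le1-\|y^a+y^b\|/2$. Hence

$$|p_u(y^a)-p_u(y^b)|\ \le\ c(a,b)\ \le\ p_u(y^a)+p_u(y^b).$$

By the second inequality, no shortest path needs a terminal as an inner vertex. By the first, the distance from $u$ to $a$ is then $p_u(y^a)$. The distance from $i_0$ to $i_1$ is therefore $\min_a\big(p_{i_0}(y^a)+p_{i_1}(y^a)\big)=1$. Exchanging opposite cycle vertices and the two members of each pair preserves all lengths. So the shortest path distances are feasible for the BMC LP.

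Give $(v,v')$ weight 1 and every other edge weight 0. The ratio of $\mathcal M$ now yields (B2) for compatible pairs. If $\|y\|=1$, take $y'=y$. Then $v$ and $\bar v$ are at distance zero from the two members of some terminal pair, and have the same profiles as they do. This yields (B1).

Finally, let $y,y'$ be arbitrary and let $0<r<1$. The pairs $(y,ry)$ and $(ry',y')$ are compatible, and the segment from $ry$ to $ry'$ can be divided into compatible steps. Adding the bounds and letting $r\to1$ gives (B2). ∎

## 3 Rounding algorithm

We recall hyperplane rounding in Section 3.1, and in Section 3.2 we construct vectors for it from the LP solution.

### 3.1 Hyperplane rounding

Let $g$ be a standard Gaussian vector and let $z,z'$ be non-zero vectors at angle $\beta$. Then $\langle g,z\rangle$ and $\langle g,z'\rangle$ have different signs with probability $\beta/\pi$ [8]. It therefore suffices to map the cube to non-zero vectors so that the map is odd on the boundary and its direction turns slowly.

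Raising coordinates to a power of order $\log k$ is a familiar way to pass from the maximum norm to the Euclidean norm. This is the Mazur map, used for example in [9]. We use a clipped hyperbolic sine, for which the identity $\cosh^2=1+\sinh^2$ makes the estimate balance exactly.

### 3.2 Rounding the BMC LP

Define positive numbers $\tau,\mu,\lambda$ by

$$\sinh\tau=1,\qquad\cosh^2\mu=2k,\qquad\lambda=\mu+\tau.$$

For $s\in[-\lambda,\lambda]^k$ define $Z(s)\in\mathbb R^{k+1}$ by

$$Z_0(s)=\sqrt k\,\sinh\big(\min(\tau,\lambda-\|s\|)\big),\qquad Z_i(s)=\sinh\big([s_i]_\mu\big)\quad(1\le i\le k).\tag{2}$$

**Lemma 2** *The vector $Z(s)$ is never zero, and the angle between $Z(s)$ and $Z(s')$ is at most $\|s-s'\|$.*

PROOF Move from $s$ to $s'$ along a straight line in unit time, and let $L=\|s-s'\|$. Along this line $Z$ is continuous and piecewise smooth. Wherever the derivatives exist,

$$\dot Z_0^2\le L^2(k+Z_0^2),\qquad\dot Z_i^2\le L^2(1+Z_i^2)\quad(1\le i\le k).$$

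Suppose the current point has norm at most $\mu$. Then $Z_0$ takes its maximum value $\sqrt k$. So $Z\neq0$, $\dot Z_0=0$, and

$$|\dot Z|^2\le L^2\Big(k+\sum_{i\ge1}Z_i^2\Big)=L^2|Z|^2.$$

Otherwise some coordinate $j$ exceeds $\mu$ in absolute value. Then $\dot Z_j=0$ and $Z_j^2=2k-1$. So $Z\ne0$, and

$$|\dot Z|^2\le L^2\Big(k+Z_0^2+(k-1)+\sum_{i\ge1,\ i\ne j}Z_i^2\Big)=L^2|Z|^2.$$

In both cases $Z/|Z|$ moves on the unit sphere with speed at most $|\dot Z|/|Z|\le L$. ∎

**Theorem 3** *The algorithm in Figure 1 is a local rounding of ratio $2\lambda/\pi\le\frac1\pi\ln(47k)$. In particular, the integrality gap of the BMC LP is at most $\frac1\pi\ln(47k)$.*

PROOF Let $\sigma(y)=1$ if and only if $\langle g,Z(\lambda y)\rangle>0$. When $\|y\|=1$ we have $Z_0(\lambda y)=0$, so $Z(-\lambda y)=-Z(\lambda y)\ne0$. This gives (B1). By Lemma 2,

$$\Pr[\sigma(y)\ne\sigma(y')]\le\frac\lambda\pi\|y-y'\|,$$

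which is (B2) with $\alpha=2\lambda/\pi$. The algorithm is the rounding (1) for this bisection. Finally, $e^\mu\le2\sqrt{2k}$ and $e^\tau=1+\sqrt2$, so $e^{2\lambda}\le8(1+\sqrt2)^2k<47k$. ∎

---

**Input:** A feasible solution $(d,D)$ of the BMC LP

Draw independent standard Gaussians $g_0,\dots,g_k$

**for** each $v\in\mathcal V_H$ **do**

 Compute $y(v)$ by (1) and $Z(\lambda y(v))$ by (2)

 Put $v$ in $M$ if $\langle g,Z(\lambda y(v))\rangle>0$

**end for**

**Return** the labeling that corresponds to $M$

Figure 1: Hyperplane rounding of the BMC LP.

---

The algorithm performs $O(k|\mathcal V_H|)$ arithmetic operations and function evaluations. The combinatorial solver of [1] returns lengths $d_e$ on a symmetrized graph, and $D$ is recovered from these by $O(k)$ shortest path computations. Together the two steps give a labeling whose expected cost is within $\frac{1+\epsilon}\pi\ln(47k)$ of the optimum.

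## 4 Lower bounds

Property (B1) forces a bisection to cut every curve that joins a boundary point to its negative. Property (B2) limits how often it cuts a step in a direction from $\{-1,1\}^k$. We will construct a random curve that is cut no more often than such steps are, although its velocity is unbounded. Section 4.1 proves the comparison we need, and Section 4.2 constructs the curve.

### 4.1 A Khintchine-type inequality

Let $T$ be a standard Gaussian divided by the length of an independent standard Gaussian vector in $\mathbb R^3$. This is Student's distribution with three degrees of freedom, scaled to variance one. Its density is $\frac2\pi(1+x^2)^{-2}$ and its characteristic function is $(1+|t|)e^{-|t|}$.

**Lemma 4** *Let $T_1,\dots,T_k$ be independent copies of $T$, and let $\varepsilon_1,\dots,\varepsilon_k$ be independent uniform signs. For every $a\in\mathbb R^k$,*

$$\mathbb E\Big|\sum_ia_iT_i\Big|\ \le\ \mathbb E\Big|\sum_ia_i\varepsilon_i\Big|.$$

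PROOF We may assume that all $a_i>0$ and $\sum_ia_i^2=1$. We show that

$$B=\sqrt{2/\pi}-0.14\sum_ia_i^3$$

lies between the two sides.

*The left side.* We use the identity $\mathbb E|X|=\frac2\pi\int_0^\infty(1-\mathbb E\cos tX)\,t^{-2}dt$. Put $q(x)=(1+x)e^{x^2/2-x}$. Then $q(0)=1$ and $q'(x)=x^2e^{x^2/2-x}$, so $q\ge1$ on $[0,\infty)$. For $t\ge0$, the characteristic function of $\sum_ia_iT_i$ is

$$e^{-t^2/2}\prod_iq(a_it)\ \ge\ e^{-t^2/2}\Big(1+\sum_i\big(q(a_it)-1\big)\Big).$$

A standard Gaussian has mean absolute value $\sqrt{2/\pi}$. Hence the left side is at most $\sqrt{2/\pi}-\frac2\pi\sum_iI(a_i)$, where

$$I(a)=\int_0^\infty e^{-t^2/2}\,\frac{q(at)-1}{t^2}\,dt=\int_0^ab^2\int_0^\infty te^{-t^2/2}\,e^{b^2t^2/2-bt}\,dt\,db.$$

The probability density $te^{-t^2/2}$ has mean $\sqrt{\pi/2}$ and second moment 2. By Jensen's inequality, the inner integral is at least $\exp\big(b^2-b\sqrt{\pi/2}\big)\ge e^{-\pi/8}$. Thus $I(a)\ge e^{-\pi/8}a^3/3$. Since $\frac2{3\pi}e^{-\pi/8}=0.1432\ldots$, the left side is at most $B$.

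*The right side.* If some $a_j>3/4$, then conditioning on $\varepsilon_j$ shows that the right side is at least $a_j$. In this case $B\le\sqrt{2/\pi}-0.14\cdot\frac{27}{64}<0.74$, and we are done.

Now suppose that all $a_i\le3/4$. Haagerup [10], in his proof of the sharp Khintchine inequality, shows that whenever $\sum_ia_i^2=1$,

$$\mathbb E\Big|\sum_ia_i\varepsilon_i\Big|\ \ge\ \sqrt{\frac2\pi}\,\sum_ia_i^2\,\rho\Big(\frac1{2a_i^2}\Big),\qquad\text{where }\rho(x)=\frac{\Gamma(x+\frac12)}{\sqrt x\,\Gamma(x)}.$$

We have $\rho(x)\to1$ as $x\to\infty$, and

$$\frac{\rho(x+1)}{\rho(x)}=\Big(1+\frac1{4x(x+1)}\Big)^{1/2}\le\exp\Big(\frac1{8x}-\frac1{8(x+1)}\Big).$$

Telescoping gives $\rho(x)\ge e^{-1/(8x)}$. So the right side is at least

$$\sqrt{2/\pi}-\sum_ia_i^3\,h(a_i),\qquad\text{where }h(a)=\sqrt{\frac2\pi}\,\frac{1-e^{-a^2/4}}a.$$

The function $h$ increases on $(0,1]$, because $e^x-1\le2x$ for $0\le x\le1/4$. Also $h(3/4)=0.1395\ldots<0.14$. Hence the right side is at least $B$. ∎

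### 4.2 Local roundings

We obtain the curve by rotating a Gaussian vector into an independent copy. This device is due to Maurey and Pisier [11]. Kindler and O'Donnell [12] use it to prove Gaussian isoperimetry for sets of measure one half. Here each coordinate is also divided by its own random scale, which makes it a Gaussian mixture in the sense of [13].

**Theorem 5** *For every $\ell>0$, the ratio $\alpha$ of any local rounding satisfies*

$$\alpha\ \ge\ \frac{2\ell}\pi\big(1-\tanh^k\ell\big).$$

*In particular, $\alpha_k\ge\frac1\pi(\ln k-\ln\ln\ln k-1)$ for $k\ge16$.*

PROOF Let $\sigma$ be the bisection given by Lemma 1. For $s\in\mathbb R^k$ put $F(s)=\sigma([s/\ell]_1)$, and let $\Lambda=\alpha/(2\ell)$. By (B2), $\mathbb E|F(s)-F(s')|\le\Lambda\|s-s'\|$.

Let $f$ be the convolution of $F$ with a smooth probability density supported in $[-\eta,\eta]^k$. Then $f$ is smooth, and

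$$\mathbb E|f(s)-f(s')|\le\Lambda\|s-s'\|,\qquad\mathbb E|f(s)-F(s)|\le\Lambda\eta.$$

By Fatou's lemma, $\mathbb E|\langle\nabla f(s),\varepsilon\rangle|\le\Lambda$ for every $s$ and every $\varepsilon\in\{-1,1\}^k$. We average over $\varepsilon$ and apply Lemma 4 conditionally on $f$. For $\mathbf T=(T_1,\dots,T_k)$ independent of $f$, this gives

$$\mathbb E|\langle\nabla f(s),\mathbf T\rangle|\le\Lambda\qquad\forall s\in\mathbb R^k.\tag{3}$$

Let $A_i,B_i,C_i,C'_i$, $1\le i\le k$, be standard Gaussians, independent of each other and of $\sigma$. Define a curve $S$ in $\mathbb R^k$ by

$$\sinh S_i(\phi)=\frac{A_i\cos\phi+B_i\sin\phi}{\sqrt{C_i^2+C_i'^2}}.$$

Then $S(\pi)=-S(0)$. By rotation invariance, the distribution of $(S(\phi),\dot S(\phi))$ does not depend on $\phi$. With $R_i=\sqrt{A_i^2+C_i^2+C_i'^2}$, direct calculation gives

$$\tanh S_i(0)=\frac{A_i}{R_i},\qquad\dot S_i(0)=\frac{B_i}{R_i}.$$

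The direction of a standard Gaussian vector is independent of its length. So $\dot S(0)$ is independent of $S(0)$, and it is distributed as $\mathbf T$. Hence (3) gives

$$\mathbb E|f(S(\pi))-f(S(0))|\le\int_0^\pi\mathbb E\big|\langle\nabla f(S(\phi)),\dot S(\phi)\rangle\big|\,d\phi\le\pi\Lambda.$$

Letting $\eta\to0$, we obtain

$$\Pr\big[F(-S(0))\ne F(S(0))\big]\le\pi\Lambda.\tag{4}$$

Each $A_i/R_i$ is a coordinate of a uniform point on the unit sphere of $\mathbb R^3$, and so it is uniform on $[-1,1]$. Thus $\|S(0)\|\ge\ell$ with probability $1-\tanh^k\ell$. On this event $[S(0)/\ell]_1$ lies on the boundary of the cube. By (B1), the left side of (4) is therefore at least $1-\tanh^k\ell$. This proves the first claim.

For the second, take $e^{2\ell}=k/\ln\ln k$. Since $1-\tanh\ell\ge e^{-2\ell}$, we have $\tanh^k\ell\le1/\ln k$. For $k\ge16$ we also have $2\ell\le\ln k$, so $\pi\alpha\ge2\ell-1$. ∎

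Table 1 compares the bounds. Its last column uses $\ell=2.1$, $4.3$ and $6.5$.

| $k$ | Multi-cut region growing [4] | Random radius and order [5] | Theorem 3 | Lower bound of Theorem 5 |
|---|---|---|---|---|
| $10^2$ | 18.5 | 10.4 | 2.70 | 1.27 |
| $10^4$ | 36.9 | 19.6 | 4.16 | 2.66 |
| $10^6$ | 55.3 | 28.8 | 5.63 | 4.09 |

Table 1: Guaranteed ratios for $k$ terminal pairs.

### 4.3 Arbitrary roundings

The standard example of random signs on a graph of large girth shows that no rounding can improve the leading constant of Theorem 3 by more than a factor $7/\pi<2.23$.

**Theorem 6** *For every sufficiently large $k$, some BMC instance with $k$ pairs has integrality gap at least $\frac17\ln k$.*

PROOF For each prime $q\equiv13\pmod{20}$ there is a 6-regular graph with $n=q(q^2-1)$ vertices and girth $\gamma\ge4\log_5q-1$ [14]. By the prime number theorem for arithmetic progressions, we can choose $q$ so that $k/2\le n\le k$.

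Give each of the $3n$ edges $(i,j)$ an independent uniform bit $b$, and put the edges $(i_0,j_b)$ and $(i_1,j_{1-b})$ in $H$, each with weight $1/2$. Add $k-n$ isolated pairs.

A path from $i_0$ to $i_1$ projects to a closed walk whose bits have odd sum. Such a walk contains a cycle, so the path has at least $\gamma$ edges. Hence $d_e=1/\gamma$, with shortest path distances truncated at 1, is feasible. Its value is $3n/\gamma$.

For each of the $2^n$ ways to split the non-isolated pairs, the cost is binomial with parameters $3n$ and $1/2$. The binary entropy of $0.173$ is less than $0.665$. So this cost is at most $0.173\cdot3n$ with probability at most $2^{-1.005n}$. By the union bound, for some choice of bits the gap is at least

$$0.173\,\gamma\ \ge\ \frac{4\cdot0.173}{3\ln5}\ln k-O(1).$$

The coefficient of $\ln k$ is $0.1433\ldots>1/7$. ∎

## 5 Discussion and Conclusion

The earlier work closest to Theorem 3 concerns graphs without short odd cycles. Alon and Kahale [15] bound the Lovász theta function of their complements, and Janzer and Yip [16] give a sharper bound for large odd girth using Chebyshev polynomials. Suppose an $n$-vertex graph has odd girth $\gamma\gg\ln n$. Their bound, combined with hyperplane rounding, gives a cut that misses at most a $(1+o(1))\frac{\ln n}{\pi\gamma}$ fraction of the edges. In our terms this is the special case in which all lengths $d_e$ are equal and every vertex is a terminal. Theorem 3 allows arbitrary lengths, which an LP optimum requires, and it depends on $k$ rather than $n$.

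We have shown that the best local rounding of the BMC LP has ratio $(\frac1\pi+o(1))\ln k$, and that a single hyperplane attains it. We have not determined the leading constant of the integrality gap itself, which Theorems 3 and 6 place between $1/7$ and $1/\pi$. The instances used in Lemma 1 have different terminal-to-terminal distances, and a rounding that inspects those distances is not covered by Theorem 5. Any improvement on $1/\pi$ must use such information about the instance. Whether an improvement is possible remains open.
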